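# The Competitive Ratio of Piecewise Stationary Bandits under Risk Criteria

Claude

*Autonomous unpublished manuscript*

## Abstract

In a piecewise stationary bandit under a risk criterion, the learner is scored by the risk of the distribution obtained by pooling all rounds. Playing the least risky arm of every regime need not minimize this score. We ask how close an online learner can come to the true minimum. For non-negative costs, the answer is governed by the *pooling factor* $\kappa$: the largest risk of a mixture of distributions that each have risk at most one. (i) For a general class of quasi-concave risk functions, the best competitive ratio attainable with high probability lies between $\kappa$ and $2\kappa$. The upper bound holds with bandit feedback and heavy tails, and needs no detectability assumption. (ii) For every spectral risk measure we compute $\kappa$ exactly, and show that a finite ratio in expectation is possible if and only if $\kappa<\infty$. (iii) Over spectra bounded by $L$, the worst ratio is $\Theta(\log L/\log\log L)$ with high probability and $(\log L)^{1/2+o(1)}$ in expectation. The regime-wise oracle can lose a factor $L$.

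## 1 INTRODUCTION

Cassel et al. (2018) evaluate a bandit policy by applying a risk function to the mixture of all the distributions it plays. Bhatt, Fang and Li (2023) extend this criterion to heavy-tailed arms whose distributions change at unknown times. Their benchmark is an oracle that plays the best arm of each regime. They note that this oracle need not be optimal for the pooled criterion, and they identify a condition, *relational invariance*, under which it is.

Common risk measures satisfy this condition only on special families of arms. Without it, the right arm today depends on regimes that have not yet arrived. This suggests a question: *given a risk function, how much must an online learner lose against the true pooled optimum?*

**Motivating Example:** A hospital reports the average of the worst $\alpha$-fraction of its costs over a year, that is, $\mathrm{CVaR}_\alpha$. During a fraction $\alpha$ of the year, every case costs $1$. During the rest, a case costs $\alpha/v$ with a tiny probability $v$, and nothing otherwise. Each period has risk $1$, but the year has risk close to $2-\alpha$. No decision is made in this example. We show that this kind of inflation nevertheless determines the difficulty of the online problem up to a factor of two.

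### 1.1 MAIN CONTRIBUTIONS

1. We determine the optimal high-probability competitive ratio within a factor $2$ for every risk function satisfying Assumptions 1 and 2 (Theorem 2). The lower bound holds even if the learner is told the current distributions.

2. We give a bandit algorithm with ratio $2\kappa$ that uses no change detector (Theorem 1). For bounded spectra and costs with $1+\epsilon$ moments, its additive error is $\widetilde O((MK/T)^{\epsilon/(1+\epsilon)})$. Here $M,K,T$ are the numbers of regimes, arms and rounds.

3. For spectral risk measures we give a formula for $\kappa$ (Proposition 2) and prove that the ratio in expectation is $\Omega(\kappa^{1/3})$ (Theorem 3). The Wang transform admits a finite ratio. The proportional hazard transform admits none.

4. For bounded spectra we find the worst-case order of the high-probability ratio. We find that of the ratio in expectation up to a $\log\log L$ factor (Theorem 4). The two differ roughly quadratically.

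### 1.2 LITERATURE

The closest work is Bhatt et al. (2023). Their worst-case regret has the rate in item 2. It is measured against the regime-wise oracle, depends on a gap ratio, and requires detectable changes. Later work on risk-averse switching bandits (Alami et al., 2023) and heavy-tailed switching bandits (Genalti et al., 2025) also compares with the currently best arm.

Even-Dar et al. (2006) rule out vanishing regret for the Sharpe ratio and mean-variance of a whole reward sequence. Kesselheim et al. (2023) obtain competitive ratios for norms of a load vector, which are convex in the allocation, whereas our objective is quasi-concave in it. Christianson et al. (2024) apply CVaR to the internal randomness of an online algorithm. We know of no earlier characterization of the competitive ratio in terms of the pooled risk function.

Several of our tools are borrowed. Separating acceptable from unacceptable distributions by an expected loss is the idea of Weber (2006). Proposition 1 is a quantitative relative of the mixture characterization of Orlicz spaces by Montgomery-Smith and Semenov (1998). Finiteness of the formula in Proposition 2 is a form of the condition of Lorentz (1961) for a Lorentz space to be an Orlicz space. Our contribution is to show that this geometry determines what an online learner can achieve.

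The algorithm combines fixed share (Herbster and Warmuth, 1998; Auer et al., 2002), the supermartingale analysis of Neu (2015), logarithmic smoothing (Sakhi et al., 2024), and the break-even rule of ski rental (Karlin et al., 1988). Our adversaries are in the spirit of online set cover (Alon et al., 2009). The last upper bound uses the idea of randomized marking (Fiat et al., 1991).

## 2 PROBLEM FORMULATION

### 2.1 BANDIT MODEL

At time $t\le T$, arm $k\le K$ has cost $X_{k,t}\ge0$ with law $F_{k,t}$. Costs are independent and have finite means. The laws are fixed in advance and are constant on each of at most $M$ consecutive regimes. The learner plays $\pi_t$ and observes $X_{\pi_t,t}$.

A risk function $\rho$ assigns a value in $[0,\infty]$ to each such law. We also write $\rho(X)$ for the risk of the law of $X$. In the notation of Bhatt et al. (2023), the reward is $-X$ and $U=-\rho$.

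**Assumption 1** (Regularity).

(i) $\rho(cX)=c\rho(X)$ for $c>0$, and $\rho(1)=1$.

(ii) If $\mathbb E(X-z)_+\le\mathbb E(Y-z)_+$ for all $z\ge0$, then $\rho(X)\le\rho(Y)$.

(iii) $\rho(X)=\sup_b\rho(\min\{X,b\})$, and $\rho(\mathrm{Bern}(u))\to0$ as $u\to0$.

**Assumption 2** (Quasi-concavity). For $w\in[0,1]$,
$$\rho(wF+(1-w)G)\ge\min\{\rho(F),\rho(G)\}.$$

Parts (i) and (ii) are standard properties of law-invariant coherent risk measures. Part (iii) excludes criteria such as the essential supremum. Assumption 2 is the quasi-convexity of $U$ used by Bhatt et al. (2023). Both assumptions are in force throughout.

### 2.2 OBJECTIVE VIA COMPETITIVE RATIO

Define the pooled law of a policy and the optimal value by
$$
\mathcal F_T^\pi=\frac1T\sum_{t=1}^TF_{\pi_t,t},\qquad
\mathrm{OPT}=\min_{k_1,\dots,k_T}\rho\Big(\frac1T\sum_{t=1}^TF_{k_t,t}\Big).
$$
Every pooled law is a mixture of pooled laws of sequences that use one arm per regime. By Assumption 2, one such sequence attains OPT.

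**Definition 1.** A ratio $c\ge1$ is *attainable with high probability* if the following holds for all $K,M$, all $\eta,\delta>0$ and all sufficiently large $T$. Some policy satisfies
$$\mathbb P\big(\rho(\mathcal F^\pi_T)>c\,\mathrm{OPT}+\eta\big)\le\delta$$
on every instance with costs in $[0,1]$. It is *attainable in expectation* if the requirement is instead $\mathbb E\rho(\mathcal F_T^\pi)\le c\,\mathrm{OPT}+\eta$. The infima of these ratios are $c_{\rm hp}$ and $c_{\rm exp}$.

Since $\rho\le1$ on these instances, $c_{\rm exp}\le c_{\rm hp}$. Restricting to bounded costs makes the lower bounds stronger. Theorem 1 also covers heavy tails.

**Definition 2.** The *pooling factor* is the following supremum over finite mixtures:
$$
\kappa=\sup\Big\{\rho\Big(\sum_iw_iG_i\Big):\ \rho(G_i)\le1\text{ for all }i\Big\}\in[1,\infty].
$$

By Assumption 1(iii), bounded $G_i$ suffice. If relational invariance holds for all laws, then $\kappa=1$: replace the components, one at a time, by the riskiest one.

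### 2.3 EXAMPLES OF RISK FUNCTIONS

1. **Norms and expectiles.** The $L^p$ norms with $1\le p<\infty$, and expectiles of level in $[1/2,1)$, satisfy the assumptions. Their sublevel sets are closed under mixing, so $\kappa=1$.

2. **Spectral risk measures.** A *distortion* is a continuous, concave, non-decreasing $g:[0,1]\to[0,1]$ with $g(0)=0$ and $g(1)=1$. It defines
$$
\rho_g(X)=\int_0^\infty g(\mathbb P(X>x))\,dx=\int_0^1g'(u)X^\downarrow(u)\,du,
$$
where $X^\downarrow$ is the decreasing rearrangement of $X$. The function $g'$ is the *spectrum*. These risk measures are coherent and concave under mixing, and they satisfy both assumptions. The distortion $\min\{u/\alpha,1\}$ gives $\mathrm{CVaR}_\alpha$.

## 3 AN EXPECTED-LOSS SURROGATE FOR THE RISK

A *loss function* is a convex non-decreasing $\psi:[0,\infty)\to[0,\infty)$ with $\psi(0)=0$. The pooling factor measures exactly how well an expected loss can certify the risk.

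**Proposition 1** (Surrogate). *If $\kappa<\infty$, there is a loss function $\psi$ such that, for all $X$ and $B>0$,*
$$
\rho(X)\le B\ \Longrightarrow\ \mathbb E\psi(X/B)\le1\ \Longrightarrow\ \rho(X)\le\kappa B. \tag{1}
$$
*No loss function satisfies (1) with a constant smaller than $\kappa$.*

### 3.1 SPECTRAL RISK MEASURES

For a distortion $g$, define
$$
\chi(y)=\sup_{0<v\le1}\Big(\frac y{g(v)}-\frac1v\Big)_+,\qquad
\psi_g(x)=\sup_{y\ge0}\{xy-\chi(y)\}.
$$

**Proposition 2** (Exact Pooling Factor). *For $\rho=\rho_g$,*
$$
\kappa=\inf_{\lambda>0}\Big\{\lambda+\int_0^1\sup_{0<v\le1}\Big(\frac{g'(u)}{g(v)}-\frac\lambda v\Big)_+du\Big\}. \tag{2}
$$
*When this is finite, (1) holds with $\psi=\psi_g$.*

### 3.2 DISCUSSION & ANALYSIS

The function $h(u)=g(u)/u$ is the price per unit of probability. It is continuous and non-increasing, and $g'\le h$. For $\lambda>1$, let
$$
v_\lambda(u)=\min\{v\le1:h(v)\le h(u)/\lambda\},\qquad n_\lambda(u)=v_\lambda(u)/u.
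$$
Set $n_\lambda(u)=\infty$ if no such $v$ exists, which happens when $h(u)<\lambda$. Thus $n_\lambda(u)$ is the growth in probability needed to cut the price by a factor $\lambda$.

The expression inside the supremum in (2) is $(g'(u)-\lambda h(v))_+/g(v)$. It vanishes unless $v\ge v_\lambda(u)$. Also $g(v_\lambda(u))=n_\lambda(u)g(u)/\lambda$. Writing $d\mu=(g'/g)\,du$, we obtain
$$
\kappa\le\lambda+\int_{h\ge\lambda}\frac{g'(u)}{g(v_\lambda(u))}\,du
=\lambda\Big(1+\int_0^1\frac{d\mu}{n_\lambda}\Big). \tag{3}
$$
So $\kappa$ can be large only if the price falls quickly at many different scales.

## 4 ALGORITHM FOR POOLED RISK MINIMIZATION

If OPT were known, (1) would reduce the problem to minimizing the expected loss $\psi(X/\mathrm{OPT})$. Algorithm 1 replaces OPT by a scale $B_t$ that grows by the loss the learner incurs.

**Algorithm 1** Self-Scaling Exponential Weights

*Input:* $\psi$ from (1), an initial scale $B_1>0$, and a rate $\gamma>0$. Set $p_{k,1}=1/K$. For $t=1,\dots,T$:

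1. Draw $\pi_t\sim p_t$ and compute $Y_t=B_t\,\psi(X_{\pi_t,t}/B_t)$.
2. Set $e_{k,t}=1+\gamma Y_t\mathbb 1\{\pi_t=k\}/p_{k,t}$ for each $k$.
3. Set $Z_t=Y_t/e_{\pi_t,t}$ and $B_{t+1}=B_t+Z_t/T$.
4. Set
$$p_{k,t+1}=\Big(1-\frac1T\Big)\frac{p_{k,t}/e_{k,t}}{\sum_jp_{j,t}/e_{j,t}}+\frac1{KT}.$$

### 4.1 DISCUSSION & ANALYSIS

Step 3 softly truncates $Y_t$ at the level $p_{\pi_t,t}/\gamma$, which handles heavy tails. By convexity,
$$
B\mapsto B\psi(x/B)\ \text{ is non-increasing for every }x. \tag{4}
$$
The analysis uses (4) twice. First, losses recorded at earlier scales remain valid upper bounds at the final scale. Second, once $B_t$ has passed OPT, the optimal sequence has remaining normalized loss at most OPT. The scale therefore ends at no more than about $2\,\mathrm{OPT}$.

### 4.2 PROPERTIES & MAIN RESULTS

Fix $\epsilon\in(0,1]$ and $\delta\in(0,1)$, and put
$$\Lambda=\log(4KT^2/\delta),\qquad \zeta=(MK\Lambda/T)^{\epsilon/(1+\epsilon)}.$$

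**Theorem 1** (Upper Bound). *Suppose $\kappa<\infty$ and $MK\Lambda\le T$. Let $\sigma>0$ satisfy $\|B_1\psi(X_{k,t}/B_1)\|_{1+\epsilon}\le\sigma$ for all $k,t$. With $\gamma=M\Lambda/(T\sigma\zeta)$, Algorithm 1 satisfies, with probability at least $1-\delta$,*
$$
\rho(\mathcal F_T^\pi)\le\kappa\big(2\max\{\mathrm{OPT},B_1\}+7\sigma\zeta\big).
$$

**Corollary 1** (Heavy Tails). *Suppose $\kappa<\infty$ and $MK\Lambda\le T$. Suppose also that, for some $r\ge1$, we have $\rho(\mathrm{Bern}(u))\le Lu^{1/r}$ for all $u$ and $\|X_{k,t}\|_{r(1+\epsilon)}\le\nu$ for all $k,t$. Take $B_1=L\nu\zeta^{1/r}$ and $\gamma=M\Lambda/(2TB_1)$. With probability at least $1-\delta$,*
$$
\rho(\mathcal F_T^\pi)\le2\kappa\,\mathrm{OPT}+16\kappa L\nu\Big(\frac{MK\Lambda}T\Big)^{\frac{\epsilon}{r(1+\epsilon)}}.
$$

For a spectrum bounded by $L$, one may take $r=1$. The dependence of the ratio on $\kappa$ is unavoidable for every risk function.

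**Theorem 2** (Optimal Ratio). *We have $\kappa\le c_{\rm hp}\le2\kappa$.*

A guarantee in expectation is weaker, but for spectral risk measures it is available in exactly the same cases.

**Theorem 3** (Ratio in Expectation). *For every spectral risk measure,*
$$\kappa^{1/3}/3500\le c_{\rm exp}\le2\kappa.$$
*In particular, $c_{\rm exp}$ is finite if and only if (2) is finite.*

**Theorem 4** (Bounded Spectra). *Take suprema over distortions with $g'(0)\le L$. As $L\to\infty$,*
$$\sup\kappa=(1+o(1))\frac{\log L}{\log\log L},$$
*and, for an absolute constant $C$,*
$$
\frac1C\sqrt{\frac{\log L}{\log\log L}}\le\sup c_{\rm exp}\le C\sqrt{\log L\,\log\log L}.
$$

All the lower bounds remain valid if the learner sees $F_{1,t},\dots,F_{K,t}$ before choosing $\pi_t$.

## 5 WORKED EXAMPLES

**The regime-wise oracle.** Suppose $g(wv)/g(v)\to w$ as $v\to0$, for each $w\in(0,1)$. This holds for every bounded spectrum and for the first three examples below.

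Let the first regime occupy a fraction $w$ of the horizon. In it, arm 1 costs $1$, and arm 2 costs $(1+\eta)/g(v)$ with probability $v$ and $0$ otherwise. All later costs are zero. The oracle picks arm 1 and has pooled risk $g(w)$. Arm 2 has pooled risk $(1+\eta)g(wv)/g(v)$. Letting $\eta,v\to0$ and then $w\to0$ shows that the oracle's worst-case ratio is at least $g'(0)$.

**CVaR.** The expression in (2) is infinite for $\lambda<1$. For $\lambda\ge1$ it equals $\lambda+(1-\alpha\lambda)_+$. Hence $\kappa=2-\alpha$. The surrogate is $\psi_g(x)=\min\{x,1\}+(x-1)_+/\alpha$.

**Logarithmic spectrum.** For $g(u)=u\log(e/u)$, we have $v_2(u)=\sqrt{eu}$ when $u\le1/e$. Since $d\mu\le du/u$, (3) gives $\kappa\le2+4/e$.

**Wang transform.** Let $g(u)=\Phi(\Phi^{-1}(u)+a)$, where $a>0$ and $\Phi$ is the normal distribution function. Write $u=\Phi(-z)$. As $z\to\infty$, we have $h(u)\sim e^{az-a^2/2}$, and so $n_2(u)=e^{((\log2)/a+o(1))z}$. Since $d\mu\le du/u\sim z\,|dz|$, the integral in (3) converges.

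**Proportional hazard.** Let $g(u)=u^\theta$ with $0<\theta<1$. Taking $v=su$ in (2) bounds the integrand below by $(\theta s^{-\theta}-\lambda/s)/u$ for $u\le1/s$. The coefficient is positive for large $s$, so $\kappa=\infty$.

| Risk measure | Regime-wise oracle | Best online ratio $c_{\rm hp}$ |
|---|---|---|
| $\mathrm{CVaR}_\alpha$ | at least $1/\alpha$ | between $2-\alpha$ and $4-2\alpha$ |
| Logarithmic spectrum | $\infty$ | below $7$ |
| Wang transform | $\infty$ | finite |
| Proportional hazard | $\infty$ | $\infty$, also in expectation |

## 6 CONCLUSION & FUTURE WORK

The cost of not knowing future regimes equals, within a factor of two, the amount by which pooling can inflate the risk. A single expected loss with a growing scale attains this cost.

The results have four limitations. (i) We do not locate $c_{\rm hp}$ inside $[\kappa,2\kappa]$. (ii) For an individual spectral risk measure, $c_{\rm exp}$ is determined only up to a power. (iii) The lower bounds use many arms, so better ratios may be possible for small $K$. (iv) Costs must be non-negative, and the tuning uses $M$, $T$ and a moment bound.

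# Supplementary Materials

## 7 Proofs for the Surrogate

**Proof of Proposition 1.** By homogeneity we may take $B=1$.

*Separation on a grid.* For an integer $n>\kappa$, let $\Gamma_n=2^{-n}\mathbb Z\cap[0,n]$. Among laws on $\Gamma_n$, let $\mathcal A_n$ be the convex hull of $\{\rho\le1\}$, and let $\mathcal B_n=\{\rho>\kappa\}$. By definition, $\rho\le\kappa$ on $\mathcal A_n$. The set $\mathcal B_n$ contains the point mass at $n$ and is convex by Assumption 2.

Let $\Pi_F$ be the vector of values $\mathbb E_F(X-z)_+$ for $z\in\Gamma_n\setminus\{n\}$. As a function of $z$, this expectation is affine between grid points and vanishes from $n$ on. Hence $\Pi_G\le\Pi_F$ implies $\rho(G)\le\rho(F)$. The convex set
$$\{\Pi_G-\Pi_F:F\in\mathcal A_n,\ G\in\mathcal B_n\}$$
therefore misses the non-positive orthant. Separation gives a non-zero $\beta\ge0$ such that $\psi_n(x)=\sum_z\beta_z(x-z)_+$ satisfies $\mathbb E_F\psi_n\le\mathbb E_G\psi_n$ for all such $F,G$.

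By Assumption 1(iii), each integer $x\ge1$ has some $u_x>0$ with $\rho(x\cdot\mathrm{Bern}(u_x))\le1$. Since $\psi_n(n)>0$, the supremum of $\mathbb E_F\psi_n$ over $\mathcal A_n$ is positive and finite. Normalize it to $1$. Then
$$
\mathbb E_F\psi_n\le1\le\mathbb E_G\psi_n\qquad(F\in\mathcal A_n,\ G\in\mathcal B_n),
$$
and $\psi_n(x)\le1/u_x$ for integers $1\le x\le n$.

*Passing to the limit.* The functions $\psi_n$ are convex, non-decreasing and locally uniformly bounded. A subsequence therefore converges locally uniformly to a loss function $\psi$.

Let $X$ be bounded. If $\rho(X)\le1$, round $X$ down to $\Gamma_n$ and take limits to get $\mathbb E\psi(X)\le1$. If $\rho(X)>\kappa$, round up to get $\mathbb E\psi(X)\ge1$.

Now suppose $\mathbb E\psi(X)\le1$. For $0<\theta<1$, convexity gives $\mathbb E\psi(\theta X)<1$, so $\theta\rho(X)\le\kappa$. Letting $\theta\to1$ proves (1) for bounded $X$. Truncation, monotone convergence and Assumption 1(iii) extend it to all $X$.

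*Optimality.* The set $\{F:\mathbb E_F\psi\le1\}$ is closed under mixing. Any constant for which (1) holds is therefore at least $\kappa$. ∎

**Proof of Proposition 2.** The right side of (2) is
$$A=\inf_{\lambda>0}\lambda\Big(1+\int_0^1\chi(g'(u)/\lambda)\,du\Big).$$
The function $\chi$ is convex, non-decreasing and lower semicontinuous, with $\chi(0)=0$. So $\chi$ and $\psi_g$ are conjugate on $[0,\infty)$. The definitions give $\psi_g(1/g(v))\le1/v$. In particular, $\psi_g$ is a finite loss function.

*Proof that $\kappa\le A$.* Suppose $\rho_g(X)\le1$ and let $S(x)=\mathbb P(X>x)$. Then
$$X=\int_{S>0}\frac{\mathbb 1\{X>x\}}{g(S(x))}\,g(S(x))\,dx.$$
The weights $g(S(x))\,dx$ have total mass at most one. Jensen's inequality gives
$$
\mathbb E\psi_g(X)\le\int_{S>0}S(x)\,\psi_g\Big(\frac1{g(S(x))}\Big)g(S(x))\,dx\le1.
$$
For any $X$, Young's inequality gives
$$\rho_g(X)=\int g'X^\downarrow\le\lambda\Big(\mathbb E\psi_g(X)+\int\chi(g'/\lambda)\Big).$$
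So $\psi_g$ satisfies (1) with constant $A$, and $\kappa\le A$.

*Proof that $A\le\kappa$.* Assume $\kappa<\infty$ and take $\psi$ from Proposition 1. The variable $\mathrm{Bern}(v)/g(v)$ has risk one, so $\psi(1/g(v))\le1/v$. The conjugate of $\psi$ therefore dominates $\chi$, which gives $\psi\le\psi_g$.

Consider any $f\ge0$ on $(0,1)$ with $\int\psi_g(f)\le1$. The rearrangement inequality and (1) give $\int g'f\le\rho_g(f)\le\kappa$. The equality of the Orlicz and Amemiya norms (Hudzik and Maligranda, 2000) states that
$$
\sup\Big\{\int g'f:\ f\ge0,\ \int\psi_g(f)\le1\Big\}=\inf_{\lambda>0}\lambda\Big(1+\int\chi(g'/\lambda)\Big).
$$
Hence $A\le\kappa$. ∎

## 8 Proof of the Upper Bounds

**Proof of Theorem 1.** Let $\mathbb E_t$ denote expectation given the history before round $t$. Put
$$y_{k,t}=B_t\int\psi(x/B_t)\,dF_{k,t}(x),\qquad \bar y_t=\sum_kp_{k,t}y_{k,t}.$$
By (4), every arm's loss has conditional $(1+\epsilon)$-th moment at most $\sigma^{1+\epsilon}$. In particular $0\le y_{k,t}\le\sigma$. The choice of $\gamma$ gives
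$$\frac{M\Lambda}{\gamma T}=\sigma\zeta,\qquad(\gamma K\sigma)^\epsilon=\zeta.$$

*Step 1: comparison on intervals.* Direct calculation gives $0\le\gamma Z_t<1$ and $\sum_jp_{j,t}/e_{j,t}=1-\gamma Z_t$. Therefore
$$p_{k,t+1}\ge(1-1/T)\,p_{k,t}\exp(\gamma Z_t)/e_{k,t}.$$
Multiply over an interval $I$, using $p_{k,t}\in[1/(KT),1]$ and $(1-1/T)^T\ge1/4$. This yields
$$\gamma\sum_{t\in I}Z_t\le\log(4KT)+\sum_{t\in I}\log e_{k,t}.$$
We have $\mathbb E_te_{k,t}=1+\gamma y_{k,t}\le\exp(\gamma y_{k,t})$. By Markov's inequality, $\sum_I\log e_{k,t}\le\gamma\sum_Iy_{k,t}+\Lambda$ except with probability $e^{-\Lambda}$. A union bound shows that, with probability at least $1-\delta/4$,
$$
\sum_{t\in I}Z_t\le\sum_{t\in I}y_{k,t}+2\Lambda/\gamma\qquad\text{for all }I,k. \tag{5}
$$

*Step 2: the scale stays small.* Let $B^*=\max\{\mathrm{OPT},B_1\}$. Let $(k_t^*)$ be an optimal sequence with one arm per regime, and let $\mathcal F^*$ be its pooled law. We claim that, on the event (5),
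$$B_{T+1}\le2B^*+3\sigma\zeta. \tag{6}$$
This is clear if the scale never reaches $B^*$. Otherwise let $s\le T+1$ be the first index with $B_s\ge B^*$. Each increment is at most $1/(\gamma T)\le\sigma\zeta$, so $B_s\le B^*+\sigma\zeta$. By (4) and (1),
$$\frac1T\sum_{t\ge s}y_{k_t^*,t}\le B^*\int\psi(x/B^*)\,d\mathcal F^*(x)\le B^*.$$
The regimes cut $[s,T]$ into at most $M$ intervals. Applying (5) to each gives $B_{T+1}-B_s\le B^*+2\sigma\zeta$, which proves (6).

*Step 3: the scale records the true losses.* Since $x/(1+x)\le x^\epsilon$, we have $Y_t-Z_t\le Y_t(\gamma Y_t/p_{\pi_t,t})^\epsilon$. Hence
$$
\bar y_t-\mathbb E_tZ_t\le\gamma^\epsilon\sigma^{1+\epsilon}\sum_kp_{k,t}^{1-\epsilon}\le\sigma(\gamma K\sigma)^\epsilon=\sigma\zeta.
$$
On $[0,1]$ we have $e^{-x}\le1-x+x^{1+\epsilon}/2$. It follows that
$$\mathbb E_t\exp(-\gamma Z_t)\le\exp\big(-\gamma\bar y_t+\tfrac32\gamma\sigma\zeta\big).$$
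By Markov's inequality, except with probability $e^{-\Lambda}$,
$$\sum_t\bar y_t\le\sum_tZ_t+\tfrac32T\sigma\zeta+\Lambda/\gamma.$$
By the Azuma–Hoeffding inequality, except with probability $e^{-\Lambda}$,
$$\sum_t(y_{\pi_t,t}-\bar y_t)\le\sigma\sqrt{T\Lambda/2}\le T\sigma\zeta.$$
Since $\Lambda/\gamma\le T\sigma\zeta$, these two bounds give
$$\frac1T\sum_ty_{\pi_t,t}\le\bar B:=B_{T+1}+4\sigma\zeta.$$

*Step 4: conclusion.* All three events hold with probability at least $1-\delta$. Since $\bar B\ge B_t$ for every $t$, (4) gives
$$\bar B\int\psi(x/\bar B)\,d\mathcal F_T^\pi(x)\le\frac1T\sum_ty_{\pi_t,t}\le\bar B.$$
By (1) and (6), $\rho(\mathcal F_T^\pi)\le\kappa\bar B\le\kappa(2B^*+7\sigma\zeta)$. ∎

**Proof of Corollary 1.** If $Lx\ge1$, then $x\cdot\mathrm{Bern}((Lx)^{-r})$ has risk at most one, so $\psi(x)\le(Lx)^r$. By monotonicity, $\psi(x)\le1+(Lx)^r$ for all $x$. Therefore
$$\|B_1\psi(X_{k,t}/B_1)\|_{1+\epsilon}\le B_1+(L\nu)^rB_1^{1-r}\le2B_1/\zeta.$$
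Apply Theorem 1 with $\sigma=2B_1/\zeta$. ∎

For costs in $[0,1]$, fix a small $B_1$, take $\sigma=1+B_1\psi(1/B_1)$, and let $T\to\infty$ in Theorem 1. This proves the upper bounds in Theorems 2 and 3.

## 9 Proof of the Lower Bounds

### 9.1 High Probability

**Proof of Theorem 2.** Fix $1\le c<\kappa$. After scaling, there are $B>0$, laws $G_1,\dots,G_K$ on $[0,1]$ with $\rho(G_k)\le B$, and positive weights $w_k$ such that $G=\sum_kw_kG_k$ has $\rho(G)>cB$. Choose $\theta<1$ with $\theta\rho(G)>cB$. Choose $M$ with $2K/M\le(1-\theta)\min_kw_k$.

*An adaptive environment.* Split the horizon into $M$ non-empty blocks of length at most $2T/M$. Arm $k$ has law $G_k$ until it is *retired*, and costs $1$ afterwards. After each block except the last, retire every arm $k$ that has been played at least $w_kT$ times.

Fewer than $T$ rounds precede the last block. Some arm is therefore never retired, and $\mathrm{OPT}\le B$.

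Arm $k$ is played at most $(w_k+2/M)T$ times before retirement. A sure cost of $1$ dominates every $G_k$. Reassigning the retired plays thus shows that $\mathcal F_T^\pi$ stochastically dominates a mixture $\sum_ka_kG_k$ with $a_k\le w_k+2/M$ for all $k$. Since the $a_k$ sum to one, $a_k\ge w_k-2K/M\ge\theta w_k$. For all $z\ge0$, it follows that
$$
\mathbb E_{\mathcal F_T^\pi}(X-z)_+\ge\theta\,\mathbb E_G(X-z)_+\ge\mathbb E_G(\theta X-z)_+.
$$
So $\rho(\mathcal F_T^\pi)\ge\theta\rho(G)$ on every run.

*A fixed environment.* Draw the policy's random seed and a table of samples from the $G_k$ in advance. There are at most $M^K$ retirement schedules, so one of them occurs with probability at least $M^{-K}$. On that event, the run coincides with the run on the instance where this schedule is fixed beforehand.

On that instance, $\mathrm{OPT}\le B$ and $\mathbb P(\rho(\mathcal F_T^\pi)\ge\theta\rho(G))\ge M^{-K}$. None of these constants depends on $T$, so $c$ is not attainable. ∎

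### 9.2 Expectation

Guessing the schedule succeeds too rarely to give a bound in expectation. We instead use exponentially many arms that share few cost levels.

**Lemma 1.** *Let $\rho=\rho_g$, let $R>1$, and let $N$ be a positive integer. Suppose there are $12N^2$ points $u_1>u_2>\cdots$ with $g(u_{j+1})\le g(u_j)/2$ and $n_R(u_j)\le N$. Then $c_{\rm exp}\ge R/384$.*

**Proof.** Since $h$ is non-increasing, $u_{j+1}\le u_j/2$. Discard the first $N^2$ points and renumber the remaining $m=11N^2$. Then
$$\sum_jNu_j\le2N2^{-N^2}\le1,\qquad g(Nu_j)\le Ng(u_j)/R.$$
Put $x_j=1/g(u_j)$ and $x_0=0$, so that $x_j\ge2x_{j-1}$.

*A family of sets.* Let $d=\lceil N/24\rceil$. We construct $N$-element sets $S_\omega\subset\{1,\dots,m\}$, indexed by $\omega\in\{0,1\}^N$, such that any $d$ of them have a union of size at least $3dN/4$.

Split the indices into $N$ groups of size $11N$. Let each $S_\omega$ independently draw one uniform element from each group. Among the $dN$ draws of $d$ given sets, each repeats an earlier draw with conditional probability at most $(d-1)/(11N)<1/264$. So more than $dN/4$ repeats occur with probability at most $2^{dN}264^{-dN/4}$. There are at most $2^{dN}$ choices of the $d$ sets. The total failure probability is at most $(256/264)^{dN/4}<1$, so such a family exists.

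*The instance.* There is one arm for each $\omega$. While live, it costs $x_j$ with probability $Nu_j$ for each $j\in S_\omega$, and $0$ otherwise. Once retired, it costs $x_m$.

Take $T$ divisible by $N$, use $N$ equal regimes, and draw $\omega^*$ uniformly. In regime $i$, the live arms are those that agree with $\omega^*$ in the first $i$ coordinates. Arm $\omega^*$ is always live. By subadditivity of $g$,
$$\mathrm{OPT}\le\sum_{j\in S_{\omega^*}}x_jg(Nu_j)\le N^2/R.$$

*The learner must spread its plays.* Count each play of a retired arm as a play of the lexicographically first live arm. This can only lower the risk. Let $a_{i,\omega}$ be the fraction of regime $i$ counted toward $\omega$, and let $a_\omega=\sum_ia_{i,\omega}$. Then $\sum_\omega a_\omega=N$.

The last $N-i$ coordinates of $\omega^*$ are independent of everything up to the end of regime $i$. For $i\le i'$, this gives
$$
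\mathbb E\sum_\omega a_{i,\omega}a_{i',\omega}\le\mathbb E\sum_\omega a_{i,\omega}\mathbb 1\{\omega\text{ is live in regime }i'\}=2^{i-i'}.
$$
Hence $\mathbb E\sum_\omega a_\omega^2\le3N$. The event $E=\{\sum_\omega a_\omega^2\le6N\}$ therefore has probability at least $1/2$.

*Spreading is expensive.* Let $\ell_j=\sum_{\omega:j\in S_\omega}a_\omega$. The pooled law, as counted, puts mass $u_j\ell_j$ at $x_j$. By concavity of $g$,
$$
\rho(\mathcal F_T^\pi)\ge\sum_j(x_j-x_{j-1})g(u_j\ell_j)\ge\frac12\sum_j\min\{1,\ell_j\}.
$$
Let $O=\{j:\ell_j\ge1\}$. Call $\omega$ *covered* if at least half of $S_\omega$ lies in $O$. On $E$ there are two cases.

- At least $d$ arms are covered. Then $|O|\ge3dN/4-dN/2\ge N^2/96$.
- Fewer than $d$ arms are covered. By Cauchy–Schwarz, their total weight is at most $\sqrt{(N/24)\cdot6N}=N/2$. The other arms then give $\sum_{j\notin O}\ell_j\ge N^2/4$.

In both cases $\rho(\mathcal F_T^\pi)\ge N^2/192$. So some fixed $\omega^*$ has $\mathbb E\rho(\mathcal F_T^\pi)\ge N^2/384$. Dividing all costs by $x_m$, which does not depend on $T$, completes the proof. ∎

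**Proof of Theorem 3.** Assume $c_{\rm exp}<\infty$ and put $R=400c_{\rm exp}$. By Lemma 1, the set
$$E_N=\{\log g(u):n_R(u)\le N\}$$
does not contain $12N^2$ points at mutual distance at least $\log2$. A maximal separated subset shows that $E_N$ is covered by $12N^2$ intervals of length $2\log2$.

Since $h(v_R(u))=h(u)/R$, we have $v_{R^3}=v_R\circ v_R\circ v_R$. Thus
$$n_{R^3}(u)=n_R(u)\,n_R(v_R(u))\,n_R(v_{R^2}(u)).$$
Suppose $n_{R^3}(u)\le s$. Then one of these three arguments, call it $w$, has $n_R(w)\le s^{1/3}$. It lies in $[u,su]$, so $0\le\log g(w)-\log g(u)\le\log s$.

The map $\log g$ carries $\mu$ to Lebesgue measure on $(-\infty,0]$. Taking $N=\lceil s^{1/3}\rceil$ therefore gives, for $s\ge1$,
$$\mu\{n_{R^3}\le s\}\le48s^{2/3}\log(4s).$$
Consequently
$$
\int\frac{d\mu}{n_{R^3}}=\int_1^\infty\frac{\mu\{n_{R^3}\le s\}}{s^2}\,ds\le48(9+3\log4)<632.
$$
By (3), $\kappa\le633R^3\le(3500\,c_{\rm exp})^3$. ∎

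## 10 Proof of Theorem 4

### 10.1 Upper Bound on the Pooling Factor

Fix $\lambda>1$. Split $\{h\ge\lambda\}$ into the intervals $\{\lambda^j\le h<\lambda^{j+1}\}$ for $1\le j\le\log L/\log\lambda$. For $u$ in such an interval, $v_\lambda(u)$ lies to the right of the whole interval. Each interval therefore contributes at most $1$ to the first integral in (3), and
$$\kappa\le\lambda+\log L/\log\lambda.$$
Take $\lambda=\log L/(\log\log L)^2$.

### 10.2 Both Lower Bounds

Given $m$, $D\ge2$ and $0<\theta\le1/2$, put $u_j=(\theta/D)^j$. Let $g$ interpolate linearly between $(0,0)$ and the points $(u_j,\theta^j)$, $0\le j\le m$. Its slope on $[u_j,u_{j-1}]$ is
$$D^{j-1}\frac{1-\theta}{1-\theta/D}\le D^{j-1},$$
and its slope near zero is $D^m$. So $g$ is a distortion with $g'(0)=D^m$, and
$$g(su_j)\le(1+s/D)\theta^j\qquad(1\le s\le D,\ 1\le j\le m). \tag{7}$$

For the pooling factor, take $D=\log L$, $\theta=1/D$ and $m=\lfloor\log L/\log\log L\rfloor$. Let $G_j$ be the law of $\theta^{-j}\mathrm{Bern}(mu_j)$ for $1\le j\le m$. By (7), $\rho_g(G_j)\le1+m/D=1+o(1)$. The uniform mixture puts mass $u_j$ at $\theta^{-j}$. Its risk is at least
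$$\sum_{j=1}^m(\theta^{-j}-\theta^{1-j})\theta^j=(1-\theta)m.$$
Thus $\kappa\ge(1-o(1))m$.

For the ratio in expectation, take $D=N\ge3$, $\theta=1/2$ and $m=12N^2$. By (7), $n_{N/2}(u_j)\le N$ for $1\le j\le m$. Lemma 1 gives $c_{\rm exp}\ge N/768$. The constraint $N^{12N^2}\le L$ allows $N$ of order $\sqrt{\log L/\log\log L}$.

### 10.3 Upper Bound in Expectation

*Rounding the spectrum.* The function $1+\sum_{j\ge0}2^j\mathbb 1\{g'>2^j\}$ lies between $g'$ and $1+2g'$. Its integral from $0$ to $u$ has the form
$$\tilde g(u)=\sum_{j=1}^m\min\{a_j,s_ju\},\qquad a_j,s_j>0,\quad m\le1+\lceil\log_2L\rceil.$$
Since $u\le g(u)$, we have $g\le\tilde g\le3g$. For a survival function $S$,
$$\int_0^\infty\min\{a,sS(x)\}\,dx=\min_{z\ge0}\Big\{az+s\int_z^\infty S(x)\,dx\Big\}.$$
With $f_z(x)=\sum_js_j(x-z_j)_+$, it follows that
$$
\rho_{\tilde g}(F)=\min_{z\in\mathbb R_+^m}\Big\{\sum_ja_jz_j+\mathbb E_Ff_z\Big\}. \tag{8}
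$$

*A policy that sees the current laws.* Fix an integer $q\ge1$ and a small $B_0>0$. For each budget $B\in\{B_0,2B_0,4B_0,\dots\}$, let
$$
\mathcal H_B=\Big\{z:\ a_jz_j=(1+i_j)B/q,\ \ i_j\in\mathbb Z_{\ge0},\ \ \sum_ji_j\le q\Big\}.
$$
This set has at most $(m+1)^q$ elements. Order it uniformly at random. Call $z\in\mathcal H_B$ *valid* at time $t$ if
$$\frac1T\sum_{\tau\le t}\min_k\mathbb E_{F_{k,\tau}}f_z\le B.$$
At time $t$, take the smallest budget with a valid element. Take its first valid element $z$, and play an arm minimizing $\mathbb E_{F_{k,t}}f_z$.

Suppose $B\ge3\,\mathrm{OPT}$. Let $z^*$ attain (8) for the optimal pooled law. Setting $i_j=\lfloor qa_jz_j^*/B\rfloor$ gives an element $z\ge z^*$ of $\mathcal H_B$ that stays valid until time $T$. So the budgets used sum to at most $12\,\mathrm{OPT}+2B_0$.

Rank the elements of $\mathcal H_B$ by how long they stay valid, longest first. This ranking does not depend on the random order. The $i$-th element can be used only if it precedes the first $i-1$ in that order, which has probability $1/i$. The number $N_B$ of elements used therefore satisfies
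$$\mathbb EN_B\le1+q\log(m+1).$$

Evaluate the expression in (8) for the learner's pooled law, at the coordinatewise maximum of all elements used. Budget $B$ contributes at most $mB/q+N_BB$ to the first term. It contributes at most $N_BB$ to the second, because $f_z$ decreases in $z$ and each element is used only while valid. Hence
$$
\mathbb E\rho_g(\mathcal F_T^\pi)\le\big(m/q+2+2q\log(m+1)\big)(12\,\mathrm{OPT}+2B_0). \tag{9}
$$
Taking $q=\lceil\sqrt{m/\log(m+1)}\rceil$ gives the ratio $O(\sqrt{m\log(m+1)})$. The bound (9) holds for every fixed sequence of laws, however often they change.

*Bandit feedback.* Split time into blocks of length $\lceil\sqrt T\rceil$. Begin each block with $\lceil T^{1/4}\rceil$ pulls of every arm. Let $\hat F_{k,t}$ be the resulting empirical law of arm $k$ in the block containing $t$. In an incomplete final block, use arbitrary laws on $[0,1]$. Simulate the preceding policy on $\hat F$, and follow it outside the exploration rounds. The estimates are independent of the random orders, so (9) applies conditionally on them.

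At most $M$ blocks contain a change or are incomplete. In the other blocks, costs in $[0,1]$ give $\mathbb EW_1(\hat F_{k,t},F_{k,t})\le T^{-1/8}$, where $W_1$ is the Wasserstein distance. For fixed $K$ and $M$, we obtain, uniformly over instances,
$$\mathbb E\,\frac1T\sum_t\max_kW_1(\hat F_{k,t},F_{k,t})\to0.$$
The fraction of exploration rounds also tends to zero. Since $\rho_g$ is $L$-Lipschitz in $W_1$, passing from the simulation to the real instance changes both the learner's risk and OPT by $o(1)$ in expectation. As $B_0$ is arbitrary, $c_{\rm exp}=O(\sqrt{\log L\log\log L})$. ∎
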